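# ReLU Networks Near Initialization: Sample Complexity and Optimal Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounding the distance from initialization is a standard way to obtain generalization guarantees below the parameter count. For width $d$, inputs of norm $\sqrt d$ and Frobenius distance $R$, Daniely and Granot proved that $\tilde O(dR^2)$ samples suffice for deep networks with suitable analytic activations and for two-layer ReLU networks. They asked whether this extends to deeper networks with any Lipschitz activation. We show that it fails for three-layer ReLU networks under *every* initialization, including the standard Gaussian one with data fixed in advance. We also determine the best that an initialization can achieve. For $d^{\Omega(1)}\le R\le d^{1/4}$, and up to factors $d^{o(1)}$, the optimal sample complexity is $dR^4$ among deterministic initializations and $dR^{10/3}$ among random ones. Hence the ball around a suitable random point is polynomially easier to learn than the ball around any fixed point.

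**Index Terms:** Sample complexity, distance from initialization, ReLU networks, locally decodable codes.

## I. Introduction

Neural networks often generalize from fewer examples than they have parameters. Trained weights tend to stay close to their initial values [1], which has made the distance from initialization a central complexity measure.

Existing norm-based results fall into three categories. The first consists of spectrally normalized bounds [2], [3]. They allow any depth and any reference weights, but give $\tilde O(d^2R^2)$, which exceeds the parameter count. The second measures norms from the origin and obtains size-independent bounds [4]–[6]. The third seeks sharp bounds around nonzero reference weights. Daniely and Granot [7] proved the bound $\tilde O(dR^2)$ at any fixed depth for activations such as the sigmoid and the softplus, and in [8] they proved it for two-layer networks with any Lipschitz activation. Shallow networks are studied further in [9], [10]. Lower bounds for nonlinearities that do not act coordinatewise appear in [8], [9].

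However, the deep ReLU case was left open. It is posed in [8], where a positive answer is expected. The case that motivates [7] is random initialization, so a counterexample with specially designed reference weights would leave the main question standing. We therefore consider all initializations at once. Let $n$ be the width of the second hidden layer and let $\kappa=\min\{n,R^2\}$. Up to factors $d^{o(1)}$, our contributions are the following.

- **A lower bound for every initialization.** Three-layer ReLU networks need $dR^2\kappa^{2/3}$ samples under every random initialization, and $dR^2\kappa$ under every deterministic one. This answers the question of [8] in the negative.
- **A matching upper bound.** With a Gaussian first layer, $dR^2\kappa^{2/3}$ samples suffice if the second layer starts at zero, or if $n\le R^2$. In particular, the standard Gaussian initialization of all layers is optimal when $n\le R^2$.
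- **The value of randomization.** The zero initialization attains $dR^2\kappa$ by [4]. Randomization therefore saves a factor of $\kappa^{1/3}$, and no more.

The lower bound uses the classical decoding of Reed–Muller codes along lines [11]. Locally decodable codes were applied to Rademacher averages in [12], and selecting a stored label through the input follows [9]. The upper bound uses unbiased weight estimators and randomized telescoping [7], [8], change of measure [13], and tangent sequences [14]. The principle that Gaussian noise keeps points away from decision boundaries comes from smoothed analysis [15].

Section II gives the model and Section III the main results. Sections IV and V develop the two bounds, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Network Model

Let $\sigma(z)=\max\{z,0\}$. For $x\in\mathbb R^d$ with $\|x\|\le\sqrt d$, the network computes
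$$f(x)=v^\top\sigma(U\sigma(Wx)),\qquad W\in\mathbb R^{d\times d},\quad U\in\mathbb R^{n\times d},\quad v\in\mathbb R^n,\quad n\le d .$$
Given a reference $\theta^0=(W^0,U^0,v^0)$, the class $\mathcal H(\theta^0)$ contains the networks in which each layer differs from its reference by at most $R$ in Frobenius norm and at most $S$ in spectral norm. Here $S\ge10$ is a constant. This is the class of [7].

### B. Learning Model

An *initialization* is a distribution $\mathcal I$ of references such that, with probability at least $0.99$, all three layers have spectral norm at most $3$. Independent Gaussian weights of variance $1/\text{fan-in}$ are the standard example.

We use the ramp loss $\ell(z,y)=\min\{1,\max\{0,(1-yz)/2\}\}$ with $y=\pm1$. The sample complexity $M(\mathcal I)$ is the least $M$ such that, for every data distribution $\mathcal D$,
$$\mathbb E\sup_{f\in\mathcal H(\theta^0)}\Big[\mathbb E_{\mathcal D}\,\ell(f(x),y)-\frac1M\sum_{i=1}^M\ell(f(x_i),y_i)\Big]\le\frac1{10}.\tag{1}$$
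The reference $\theta^0\sim\mathcal I$ and the sample are independent.

### C. Notation and Standard Facts

Put $\Lambda=\ln d$ and $L=\exp(\sqrt{\ln d\,\ln\ln d})=d^{o(1)}$. Constants $C$ depend at most on $S$, and $\|\cdot\|$ is the Euclidean or spectral norm. We use four known facts.

- **(F1)** $\mathbb E_{\mathbb P}X\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^X$.
- **(F2)** (Brascamp–Lieb [16].) Let $e_q$ be unit vectors and $c_q\ge0$, with $\sum_q c_qe_qe_q^\top\preceq I$. For standard Gaussian $g$ and functions $f_q\ge0$, we have $\mathbb E\prod_q f_q(\langle e_q,g\rangle)^{c_q}\le\prod_q(\mathbb Ef_q(\langle e_q,g\rangle))^{c_q}$.
- **(F3)** (Talagrand; see [17].) A convex $1$-Lipschitz function of independent signs is $C$-subgaussian about its mean.
- **(F4)** [17] Let $D$ be a random matrix of size at most $d\times d$. If $\alpha^\top D\alpha'$ is centered and $s$-subgaussian for all unit $\alpha,\alpha'$, then $\|D\|\le Cs\sqrt d$ with probability at least $1-e^{-d}$. Also, for some constant $c_0>0$, a random sign matrix of size $\lfloor d/2\rfloor\times\lfloor c_0d\rfloor$ has least singular value at least $c_0\sqrt d$ with probability $1-o(1)$.

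## III. Problem Formulation and Main Results

The problem is to minimize $M(\mathcal I)$ over initializations.

**Assumption 1 (Parameter Range).** For a fixed $c>0$, we have $\kappa\ge d^c$ and $R^2\kappa\le d$. The width $d$ is sufficiently large in terms of $c$ and $S$.

The second inequality says that $dR^2\kappa$ is at most the parameter count $d^2$.

**Theorem 1.** *Under Assumption 1, every initialization satisfies $M(\mathcal I)\ge dR^2\kappa^{2/3}L^{-34}$. Every deterministic initialization satisfies $M(\mathcal I)\ge dR^2\kappa L^{-44}$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Under Assumption 1, let $W^0$ have independent $\mathcal N(0,1/d)$ entries. If $n\le R^2$ or $\|U^0\|_F\le R$, then $M(\mathcal I)\le\lceil dR^2\kappa^{2/3}L^{11}\rceil$.*

*Proof.* See Appendix D. ∎

By [4, Theorem 1], the Rademacher complexity of a three-layer ReLU network is at most $C\sqrt{d/M}$ times the product of the Frobenius bounds of its layers. Hence the zero reference has sample complexity $O(dR^2\kappa)$. Together with the two theorems, this gives
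$$\min_{\mathcal I\text{ deterministic}}M(\mathcal I)=d^{1\pm o(1)}R^2\kappa,\qquad \min_{\mathcal I}M(\mathcal I)=d^{1\pm o(1)}R^2\kappa^{2/3}.$$

**Remark 1 (Scope of the Lower Bound).** Theorem 1 is proved by shattering a fixed set with margin one, so it applies to all learning algorithms. It also holds at every larger depth, because two neurons per additional layer can carry $\sigma(\pm f)$ to the output.

## IV. Storing Labels Around an Arbitrary Reference

We write a codeword into the first layer at a small amplitude $\tau$. The input selects a mask, the first ReLU applies it, and the second layer decodes one label. The code is as follows.

Let $p\ge5$ be prime, $2\le\nu\le(p-1)/2$, and $N=p^\nu$. The Hartley matrix on $\mathbb F_p^\nu$,
$$H_{z\xi}=N^{-1/2}(\cos+\sin)(2\pi\langle z,\xi\rangle/p),$$
is symmetric and orthogonal. For $a\ne0$, define the mask $m_a(\xi)=\mathbf 1\{\langle a,\xi\rangle=0\}$.

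**Lemma 1.** *There is a set $\mathcal A$ of $\binom{\nu+p-2}{\nu-1}$ nonzero vectors with the following property. For each $y\in\{\pm1\}^{\mathcal A}$ there is $u\in[-p^2,p^2]^N$ such that, for all $a\in\mathcal A$, every entry of $pH(m_a\circ u)$ is an integer of magnitude at most $p(p-1)/2$, and is divisible by $p$ exactly when $y_a=1$.*

*Proof.* The monomials of degree $p-1$ are linearly independent functions on $\mathbb F_p^\nu$. Let $\mathcal A$ be an interpolating set for their span. Choose $\pi_1$ in this span with $\pi_1(a)=\mathbf 1\{y_a=-1\}$. Let $\pi_2$ be a uniformly random polynomial of degree at most $p-2$. Let $\psi(z)$ be the representative of $\pi_1(z)+\pi_2(z)$ in $(-p/2,p/2)$, and put $u=H\psi$.

Summing characters over $a^\perp$ gives
$$p\,(H(m_a\circ u))_z=\sum_{t\in\mathbb F_p}\psi(z+ta).$$
In $\mathbb F_p$, the sum $\sum_tt^j$ is $0$ for $0\le j<p-1$ and $-1$ for $j=p-1$. The right side is therefore congruent to $-\pi_1(a)$.

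The values $\psi(z)$ are uniform and $(p-1)$-wise independent, since a product of $p-2$ affine functions isolates any one of $p-1$ points. Hence
$$\mathbb E\,u(\xi)^{p-1}\le(p/2)^{p-1}(p-2)!!\le(p^{3/2}/2)^{p-1}.$$
Thus $\Pr(|u(\xi)|>p^2)<p^{-\nu}$, and a union bound gives the claim. ∎

The reference weights add noise of order one to each pre-activation, which is far larger than $\tau$. We therefore store each symbol in a pool of about $1/\tau$ neurons, and use a member that is already near its kink. The other members are inactive or affine, and their total effect can be cancelled.

Pooling costs a factor $\sqrt\tau$, so $\kappa$ decoding neurons give margin $\sqrt\kappa\,\tau^{3/2}$. This allows $\tau\approx\kappa^{-1/3}$, and the Frobenius budget then stores about $dR^2/\tau^2$ labels.

## V. Analysis of Gaussian Initialization

A description of the first layer to precision $\tau$ costs about $dR^2/\tau^2$ nats. We show that a description of comparable length predicts the second-layer gates with error about $\tau^{3/2}$ per neuron.

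### A. Transcripts

Fix a sample of size $M\le d^3$ and rescale it so that $\|x_i\|\le1$. Put $G=\sqrt dW^0$, $A=\sqrt dW$ and $B=dR^2$. Then $G$ is standard Gaussian and $\|A-G\|_F^2\le B$. Let $\eta\in\{\pm1\}^M$ be uniform and independent of $G$. The weights $(A,U,v)$ may be any measurable function of $(G,\eta)$.

A *transcript* $\mathcal T$ is a list of random items. We define two laws, $\mathbb P$ and $\mathbb Q$, of $(G,\eta,\mathcal T)$, which agree on $(G,\eta)$.

- A *view at scale $s$* is $A+s\Xi$ under $\mathbb P$ and $G+s\Xi$ under $\mathbb Q$, where $\Xi$ is a fresh standard Gaussian matrix.
- A *message* is arbitrary under $\mathbb P$. Under $\mathbb Q$ it is drawn from a kernel that depends only on the earlier items.

Functions of $\mathcal T$ are called *public*. The *cost* of $\mathcal T$ is $\mathrm{KL}(\mathbb P\|\mathbb Q)$. By the chain rule, a view adds at most $B/(2s^2)$ to the cost. Under $\mathbb Q$, the signs $\eta$ are independent of $\mathcal T$. Also under $\mathbb Q$, given $\mathcal T$, the entries of $G$ are independent Gaussians of variance $(1+\sum_{\rm views}s^{-2})^{-1}$.

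Unmarked expectations are under $\mathbb P$. All published scales lie in $[1/d,1]$, and $\epsilon_d$ denotes a term of order $O(d^{-10})$.

Let $\mathcal E\subseteq\mathbb R^{d\times d}$ be a public subspace with projector $\Pi$. Put $\delta=d^{-100}$ and $\tilde A=A+\delta\Pi\Xi$. To *read at scale $s$ relative to $\mathcal E$* is to publish the message $\Pi\tilde A$, with $\mathbb Q$-kernel $\mathcal N(0,d^4\Pi)$, followed by a view at scale $s$. This costs at most $C\Lambda\,\mathbb E\dim\mathcal E+B/s^2$. For a fixed $\phi$, any fresh view $Y$ at scale $t$ then yields the estimate
$$\langle\phi,\Pi\tilde A+\Pi^\perp Y\rangle=\langle\phi,\tilde A\rangle+t\operatorname{dist}(\phi,\mathcal E)\,\mathcal N(0,1).\tag{2}$$
We call $\mathcal E$ *row-wise* if it is a direct sum of subspaces of the individual rows.

### B. Near-Kink Mass

A *family* is a list of weights $\omega_q\ge0$, values $z_q$ and features $\phi_q\in\mathbb R^{d\times d}$. Our families have at most $d^4$ members, with $\sum_q\omega_q\le d^2$ and $\|\phi_q\|_F\le d$. With $r_q=\operatorname{dist}(\phi_q,\mathcal E)$, define
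$$\mu(h,\mathcal E)=\mathbb E\sum_q\omega_qr_q^2\,\mathbf 1\{|z_q|\le hr_q\}.$$
This quantity increases with $h$ and decreases as $\mathcal E$ grows. For a second family with the same weights,
$$\mu(h,\mathcal E)\le4\mu'(4h,\mathcal E)+\mathbb E\sum_q\omega_q\Big[4\operatorname{dist}(\phi_q-\phi_q',\mathcal E)^2+\frac{(z_q-z_q')^2}{h^2}\Big].\tag{3}$$
Indeed, if $r_q^2$ exceeds the bracket and $|z_q|\le hr_q$, then $r_q'\ge r_q/2$ and $|z_q'|\le4hr_q'$.

A family is *public affine* if $z_q=m_q+\langle\phi_q,A\rangle$ with $\omega_q,m_q,\phi_q$ all public.

Suppose the first message contains a matrix $\tilde U=(u_{jl})$ with $\|\tilde U\|_F^2\le2F^2$, where $F=(S+3)\sqrt\kappa$. We track two families.

- **First layer ($\mu_1$).** The pair $(l,i)$ has weight $\sum_ju_{jl}^2/M$, value $a_{li}=\langle A_l,x_i\rangle$ and feature $e_lx_i^\top$. This family is public affine.
- **Second layer ($\mu_2$).** The pair $(j,i)$ has weight $1/M$, value $z_{ji}=\sum_lu_{jl}\sigma(a_{li})$ and feature $\phi_{ji}=\sum_lu_{jl}\mathbf 1\{a_{li}>0\}e_lx_i^\top$.

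### C. Variance-Bounded Estimation

The next lemma approximates the second layer by a public affine family. The error is governed by the near-kink mass of the first layer, with no factor of the width.

**Lemma 2.** *(a) Let the transcript have cost at most $K$, and let $E$ be public and row-wise. One can append one view at scale $s$ and some messages, for a total cost of at most $2K+C\Lambda(\mathbb E\dim E+B/s^2)$, and obtain a public affine family $(\zeta_{ji},\hat\phi_{ji})$ with*
$$\frac1M\,\mathbb E\sum_{j,i}\Big[\frac{(z_{ji}-\zeta_{ji})^2}{\Lambda^2s^2}+\operatorname{dist}(\phi_{ji}-\hat\phi_{ji},E)^2\Big]\le C\mu_1(2\Lambda s,E)+\epsilon_d .$$

*(b) A randomized procedure maps $A$ to vectors $\hat h_1,\dots,\hat h_M$ such that, for all $u$ and $i$,*
$$\mathbb E[\langle u,\hat h_i-\sigma(Ax_i)\rangle^2\mid A]\le C\Lambda^2s^2\|u\|^2 .$$
*The divergence between its output laws on $A$ and on $G$ is at most $C\Lambda B/s^2$.*

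*Proof.* See Appendix B. ∎

### D. Decay of the Near-Kink Mass

**Lemma 3.** *Consider a public affine family, a public subspace $\mathcal E$, and a transcript whose views satisfy $\sum\mathrm{scale}^{-2}\le C/s^2$. Read at scale $s$ relative to $\mathcal E$, and let $K$ bound the resulting cost. For every $\lambda\ge d^{-5}$ and $h\in[\Lambda s/L,\Lambda s]$, there is a public $\mathcal E'\supseteq\mathcal E$ such that, with $\bar\mu=\mu(3\Lambda s,\mathcal E)+\epsilon_d$,*
$$\mathbb E(\dim\mathcal E'-\dim\mathcal E)\le\frac{\bar\mu}\lambda,\qquad\mu(h,\mathcal E')\le\frac{Ch}s\bar\mu+\lambda\Big(K+\frac{BL^2}{s^2}\Big)+\epsilon_d .$$
*For the first-layer family, $\mathcal E'$ is row-wise whenever $\mathcal E$ is.*

*Proof.* See Appendix C. ∎

**Lemma 4.** *Suppose the first message costs at most $C\Lambda B$. For a suitable constant $C_1$, put*
$$s_t=L^{-t},\qquad b_t=2F^2(C_1\Lambda/L)^t,\qquad k_t=BL^2/s_t^2 .$$
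*For each $t$ with $s_t\ge1/d$, there are a transcript and public subspaces $E^t\subseteq\mathcal E^t$, with $E^t$ row-wise, such that*
$$\mu_1(12\Lambda s_t,E^t)\le b_t,\qquad\mu_2(12\Lambda s_t,\mathcal E^t)\le L^3b_t,\qquad\mathrm{cost}+\Lambda\,\mathbb E\dim\mathcal E^t\le k_t .$$

*Proof.* For $t=0$, take both subspaces to be zero. Round $t$ uses three views at scale $s=s_t$, so the condition on views in Lemma 3 holds. The cost stays below $Ck_t$ throughout the round. All terms $\epsilon_d$ are absorbed because $b_t\ge1/d$.

First apply Lemma 2(a) to $E^t$, and write $\hat\mu$ for the mass of the resulting family. By (3), $\hat\mu(3\Lambda s,\mathcal E^t)\le CL^3b_t$.

Next apply Lemma 3 to the first layer with $\lambda=b_t/(Lk_t)$. This gives $E^{t+1}$ with $\mu_1(12\Lambda s/L,E^{t+1})\le C\Lambda b_t/L$.

Finally, apply Lemma 3 to the family from Lemma 2, with subspace $\mathcal E^t$ and $\lambda=L^2b_t/k_t$. This gives $\mathcal E'$ with $\hat\mu(48\Lambda s/L,\mathcal E')\le C\Lambda L^2b_t$. Put $\mathcal E^{t+1}=\mathcal E'+E^{t+1}$. By (3),
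$$\mu_2(12\Lambda s/L,\mathcal E^{t+1})\le C\Lambda L^2b_t+CL^2b_t .$$
Both mass bounds at step $t+1$ follow if $C_1$ is large enough. The expected dimension grows by at most $CLk_t$, and $C\Lambda Lk_t\le k_{t+1}$. ∎

## VI. Conclusion

No initialization gives three-layer ReLU networks the sample complexity $\tilde O(dR^2)$. In the range of Assumption 1, the optimum is $dR^2\kappa^{2/3}$ up to subpolynomial factors, and reaching it requires randomness.

Three cases remain open. For a Gaussian second layer with $n\gg R^2$, we prove the lower bound but no matching upper bound. The same is true at depths above three. We also do not determine the optimum when $R^2\kappa>d$.

## Appendix A: Proof of Theorem 1

Fix any reference whose layers have spectral norm at most $3$. Take a prime $p\in[L,2L]$ and put
$$\tau=p^9\kappa^{-1/3},\qquad w=p^3\tau,\qquad J=\lfloor\kappa/p^4\rfloor,\qquad k=\lfloor c_0d\rfloor .$$
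Let $N=p^\nu$ be the largest power of $p$ not exceeding $R^2/(\tau^2p^{12})$. Then $w=o(1)$, $J\le N$ and $2\le\nu\le\sqrt{\ln d/\ln\ln d}$. In particular $\nu^\nu\le p$, so Lemma 1 gives $|\mathcal A|\ge(p/\nu)^{\nu-1}\ge N/p^2$.

### 1) The points

Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$. Encode $a\in\mathcal A$ by the $b=\nu(p-1)$ bits $\mathbf 1\{a_e\ge t\}$, for $e\le\nu$ and $1\le t<p$. Call these bits $\alpha_1,\dots,\alpha_b$, and put $\alpha_0=1$. The integer $g(\xi,a)=\sum_e\xi_ea_e$ lies in $[0,p^3)$. It has the form $\sum_\beta g_\beta(\xi)\alpha_\beta$, with $g_0=0$ and $0\le g_\beta<p$.

Let $x_1,\dots,x_k$ be independent sign vectors on the first $\lfloor d/2\rfloor$ coordinates, and let $X$ have them as columns. The point $x(c,a)$ consists of $x_c$, followed by $b+1$ blocks of length $d_0=\lfloor d/(2b+2)\rfloor\ge d/(4p^2)$, and then zeros. Block $\beta$ is filled with $\alpha_\beta$. The law of these $k|\mathcal A|$ points does not depend on the reference.

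By (F4), we may assume $\|X^+\|\le C/\sqrt d$. To add column $c$ of a matrix $D$ to the pre-activations at every $x(c,a)$, we add $DX^+$ to the weights. In either matrix norm, this costs at most $C/\sqrt d$ times the norm of $D$. Giving a bit the coefficient vector $r$ requires weights of norm $\|r\|/\sqrt{d_0}$.

### 2) Memory neurons

A *slot* is a triple $(\xi,\theta,\pm)$ with $\xi\in\mathbb F_p^\nu$ and integer $0\le\theta<p^3$. Each of the first $\lceil d/2\rceil$ neurons independently joins at most one slot, choosing each with probability $p/(wd)$. This is possible because, with $P=p/w$, Assumption 1 gives
$$2p^3NP\le R^2\kappa/p^{37}\le d/p^5 .$$
Neurons that join a slot are called memory neurons.

Give each neuron $l$ an independent bias $\vartheta_l$, uniform on $[-7,7]$. For a memory neuron, replace its weights on the span of the block indicators so that its pre-activation at $x(c,a)$ is
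$$o_{lc}+\tau g(\xi_l,a),\qquad o_{lc}=\langle W_l^0,x_c\rangle+\vartheta_l .$$
Round every $o_{lc}\in(-w,w)$ to $\pm w$, independently and without bias. Leave the other values unchanged, and call the result $\tilde o_{lc}$.

For each $c$ we have $\sum_l\langle W^0_l,x_c\rangle^2\le9d/2$. So at least $3d/8$ eligible neurons have $|\langle W^0_l,x_c\rangle|\le6$, and each of them is rounded to $-w$ with probability $w/14$. Since $p\gg\ln d$, Chernoff bounds give the following with probability $1-o(1)$, for every slot and every $c$:

- the slot has at most $P$ neurons;
- at most $p$ of them are rounded;
- at least two of them are rounded to $-w$.

By (F4), we may also assume $\|\tilde o-o\|\le Cw\sqrt d$.

Let $\lambda_\theta=\mathbf 1\{p\mid\theta\}-\mathbf 1\{p\mid\theta-1\}$ and $P'=2p^3P$. Fix distinct $z_1,\dots,z_J\in\mathbb F_p^\nu$. For $l$ in slot $(\xi,\theta,\pm)$, define
$$T_{jl}=\pm\lambda_\theta H_{z_j\xi}/\sqrt{P'} .$$
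At most $P'$ neurons share any $\xi$, so $\|T\|\le1$.

Put $\Phi^\beta_{lc}=\sigma(\tilde o_{lc}+\tau g_\beta(\xi_l))$. Given the slots and biases, the columns of $\Phi^\beta$ are i.i.d., with a mean of norm at most $C\sqrt d$. Averaging an entry over the rounding replaces a shifted ReLU by its chord on $[-w,w]$. The entry is therefore a convex $1$-Lipschitz function of $o_{lc}$, plus independent centered noise bounded by $2w$.

Split any unit test vector into its positive and negative parts and apply (F3). This shows that each centered column is $C$-subgaussian in every direction.

Define $I^0=T\Phi^0$, and $I^\beta=T(\Phi^\beta-\Phi^0)$ for $\beta\ge1$. By (F4) and a union bound, with probability $1-o(1)$,
$$I^\beta=\bar I^\beta\mathbf 1^\top+D^\beta,\qquad\|\bar I^\beta\|,\ \|D^\beta\|\le C\sqrt d,\qquad\max_{j,c}|D^\beta_{jc}|\le p\tag{4}$$
for all $\beta$.

Thus, for a $1-o(1)$ fraction of the matrices $X$, some outcome of the other choices has all these properties. Fix such an $X$ and such an outcome. Nothing so far depends on the labels.

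### 3) Writing the labels

Given labels $y_{c,a}$, take $u_c$ from Lemma 1 for each $c$. For each slot $(\xi,\theta,\pm)$ and each $c$, define the target
$$t=\tau\Big(\frac12-\theta\pm\frac{u_c(\xi)}{2p^2}\Big)\in[-w,w].$$
Take two neurons of the slot with $\tilde o_{lc}=-w$. Move one to $t$ and the other to $-2w-t$, assigning the two roles by an independent fair coin. By (F4), some outcome of the coins makes the matrix of these moves have spectral norm at most $Cw\sqrt d$.

Since $0\le\tau g<w$, a neuron at a value of at most $-w$ is inactive for all $a$. A neuron at a value of at least $w$ is affine in the bits. The outputs of the two target neurons in slots $(\xi,\theta,+)$ and $(\xi,\theta,-)$ differ by
$$\tau p^{-2}u_c(\xi)\,\mathbf 1\{g(\xi,a)\ge\theta\}.$$
Moreover, $\sum_\theta\lambda_\theta\mathbf 1\{g(\xi,a)\ge\theta\}=m_a(\xi)$. The output $h$ of the memory neurons therefore satisfies
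$$(Th)_j=\frac{\tau s_j}{p^3\sqrt{P'}}+\sum_{\beta=0}^b\alpha_\beta I^\beta_{jc},\qquad s_j=p\,(H(m_a\circ u_c))_{z_j}.\tag{5}$$

### 4) Cancelling the interference

Let $Z^\beta_j=p+|\bar I^\beta_j|$. For each $(j,\beta)$, overwrite two unused first-layer rows so that their pre-activations are
$$p^{-4}\big(\pm I^\beta_{jc}-Z^\beta_j(1-\alpha_\beta)\big).$$
Their outputs differ by exactly $p^{-4}\alpha_\beta I^\beta_{jc}$.

We realize $D^\beta$ through $X^+$, and $\bar I^\beta$ and $Z^\beta$ through the bits. By (4) and $b+1\le p^2$, these rows together have spectral norm at most $C/p$. Overwrite one more row, with unit norm, to output the constant $\sqrt{d_0}$. It supplies the biases of the next layer.

### 5) Decoding

By (5), a linear map of norm at most $2p$ sends the first hidden layer to the vector $(\tau s_j/(p^7\sqrt{P'}))_{j\le J}$. Put $\varsigma=\tau/(p^9\sqrt{P'})$.

For each $j$, and each of the $p$ multiples $i$ of $p$ with $|i|\le p(p-1)/2$, overwrite three second-layer rows to have pre-activations
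$$\varsigma(s_j-i+1),\qquad\varsigma(s_j-i),\qquad\varsigma(s_j-i-1).$$
Give them the output weights $(1,-2,1)/\sqrt{6pJ}$. Each triple detects the event $s_j=i$. By Lemma 1, the total is $2\gamma\,\mathbf 1\{y_{c,a}=1\}$, where
$$\gamma=\frac{\tau\sqrt J}{p^9\sqrt{24pP'}}.\tag{6}$$
One more overwritten neuron, with output weight $-1$, subtracts $\gamma$. All other output weights are set to zero. Hence $f(x(c,a))=\gamma y_{c,a}$. Since $P'=2p/\tau$, we have $1\le\gamma\le p^2$.

### 6) Norms

The first layer changes in four ways.

- Removing the reference weights on the $b+1$ block indicators has spectral norm at most $3$ and Frobenius norm at most $3p$.
- The new bit coefficients of the at most $d/p^5$ memory neurons have Frobenius norm at most $1$.
- The roundings and moves have spectral norm at most $Cw$. Their squared Frobenius norm is at most $Cw^2p^4N\le CR^2/p^2$.
- The overwritten rows contribute spectral norm at most $5$ and rank at most $\kappa/p$.

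The $3pJ+1$ new second-layer rows, including their bias weights, have spectral norm $o(1)$. So the second layer changes by a matrix of norm at most $4$ and rank at most $\kappa/p$. The output vector changes by less than $5$. All constraints hold, and the points are shattered with margin one.

### 7) A known reference

If the points may depend on the reference, take $\tau=p^{14}\kappa^{-1/2}$ and define $w$ and $N$ as before. Give each slot $P=2$ neurons, both with bias $-w$. Choose orthogonal vectors $x_c$ of norm $\sqrt{d/2}$ in the kernel of these $4p^3N\le d/p^5$ reference rows.

Then $o_{lc}=-w$ and $I^\beta=0$, so Steps 3–6 apply. With $P'=4p^3$, equation (6) again gives $1\le\gamma\le p^2$.

### 8) Sample complexity

By averaging over $X$, every initialization has a fixed set $\mathcal X$ of size $k|\mathcal A|$ that is shattered with probability at least $1/2$. Let $\mathcal D$ be uniform on $\mathcal X\times\{\pm1\}$. Every function then has population loss $1/2$.

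Let $M\le|\mathcal X|/2$. When $\mathcal X$ is shattered, we can fit the first label seen at each point. The empirical loss is at most the fraction of repeated points, whose mean is at most $1/4$. For any other reference, the expected supremum in (1) is nonnegative. The left side of (1) is therefore at least $1/8$.

Finally, $|\mathcal X|\ge kR^2/(\tau^2p^{15})$. The two choices of $\tau$ give the two stated bounds. ∎

## Appendix B: Proof of Lemma 2

### 1) An unbiased estimator of the remainder

Read at scale $s$ relative to $E=\bigoplus_lE_l$. Put $\rho=\operatorname{dist}(x_i,E_l)$ and $\tilde a=\langle\tilde A_l,x_i\rangle$, suppressing the indices $(l,i)$. By (2), a view of row $l$ at scale $t$ gives the estimate $\tilde a+t\rho\,\mathcal N(0,1)$. Its *gate* is the indicator that this estimate is positive. Let $\gamma_{li}$ be the gate of the published view.

For each row, draw an unpublished *packet* $Y_l$. For $1\le k\le k_*=\lceil\log_2(1/\delta)\rceil$, level $k$ is kept independently with probability $4^{-k}$. A kept level contains three independent views of the row, at scales $t_{k-1},t_k,t_k$, where $t_k=2^{-k}s$.

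Let $\gamma_k^-$ and $\gamma_k^+$ be the gates of the first two views, except that $\gamma_1^-=\gamma_{li}$. Let $a_k'$ be the estimate from the third view. Define
$$X_{li}(Y_l)=\sum_{k\text{ kept}}4^k(\gamma_k^+-\gamma_k^-)a_k' .$$
Under $\mathbb Q$, the packets are generated from $G$. They would add at most
$$\sum_k4^{-k}\cdot\frac{3B}{2t_k^2}\le\frac{C\Lambda B}{s^2}$$
to the cost.

Given $(G,\eta,\mathcal T)$, the packets are independent. The conditional mean of $X_{li}$ telescopes to $\sigma(\tilde a)-\gamma_{li}\tilde a+O(\delta)$.

A gate at scale $t$ differs from $\mathbf 1\{\tilde a>0\}$ with probability at most $e^{-\tilde a^2/(2t^2\rho^2)}$. Also, $\mathbb Ea_k'^2=\tilde a^2+t_k^2\rho^2$. Apply Cauchy–Schwarz over the levels and average over all view noise, including that of the published view. This gives
$$\mathbb E_{\rm noise}X_{li}^2\le C\Lambda^2s^2\rho^2e^{-\tilde a^2/(4s^2\rho^2)}.\tag{7}$$
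Both sides are zero when $\rho=0$. Separating the cases $|a|\le2\Lambda s\rho$ and $|\tilde a-a|>s\rho$ from the rest gives
$$\rho^2\Big(e^{-\tilde a^2/(4s^2\rho^2)}+\Pr_{\rm noise}(\gamma_{li}\ne\mathbf 1\{a>0\})\Big)\le2\rho^2\mathbf 1\{|a|\le2\Lambda s\rho\}+\frac{2(\tilde a-a)^2}{s^2}+2e^{-\Lambda^2/4}.\tag{8}$$
After weighting and summation, the last two terms contribute only $\epsilon_d$.

### 2) Replacing the packets by a message

The packets contain very fine views. Publishing them would shrink the conditional variance of $G$, which Lemma 3 needs. We publish a tangent sequence in their place.

Given $(G,\eta,\mathcal T,Y)$, draw independent variables
$$Y_l'\sim\nu_l:=\mathbb P(Y_l\in\cdot\mid\mathcal T,Y_1,\dots,Y_{l-1}).$$
Publish $Y'$ as a message with $\mathbb Q$-kernel $\mathbb Q(Y\in\cdot\mid\mathcal T)$. This kernel is a product $\bigotimes_l\mathbb Q_l$, because the rows of $G$ are conditionally independent. By convexity and the chain rule, the added cost is at most
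$$\mathbb E\sum_l\mathrm{KL}(\nu_l\|\mathbb Q_l)=\mathbb E\,\mathrm{KL}\big(\mathbb P(Y\mid\mathcal T)\,\|\,\mathbb Q(Y\mid\mathcal T)\big)\le\mathrm{cost}(\mathcal T)+\frac{C\Lambda B}{s^2} .$$
This proves the cost bound in (a).

Given $(\mathcal T,Y_{<l},Y'_{<l})$, the variables $Y_l$ and $Y_l'$ are i.i.d. The terms $u_{jl}(X_{li}(Y_l)-X_{li}(Y_l'))$ are therefore martingale differences in $l$, and
$$\mathbb E\Big(\sum_lu_{jl}\big(X_{li}(Y_l)-X_{li}(Y_l')\big)\Big)^2\le2\,\mathbb E\sum_lu_{jl}^2X_{li}(Y_l)^2 .$$

Define
$$\hat\phi_{ji}=\sum_lu_{jl}\gamma_{li}e_lx_i^\top,\qquad\zeta_{ji}=\langle\hat\phi_{ji},A\rangle+\sum_lu_{jl}X_{li}(Y_l').$$
Combining the martingale bound with the conditional independence and means from Step 1 yields
$$\mathbb E(z_{ji}-\zeta_{ji})^2\le C\,\mathbb E\sum_lu_{jl}^2X_{li}(Y_l)^2+O(d^{-50}).$$
Since $E$ is row-wise,
$$\operatorname{dist}(\phi_{ji}-\hat\phi_{ji},E)^2=\sum_lu_{jl}^2\rho_{li}^2\,\mathbf 1\{\gamma_{li}\ne\mathbf 1\{a_{li}>0\}\}.$$
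Part (a) now follows from (7) and (8).

### 3) Part (b)

Take $E=0$ and set $\hat h_{il}=\gamma_{li}a''_{li}+X_{li}(Y_l)$, where $a''$ comes from one more view at scale $s$. Given $A$, the coordinates are independent and have bias $O(\delta)$. By (7), each has mean squared error at most $C\Lambda^2s^2$. The divergence bound follows from Step 1 and data processing. ∎

## Appendix C: Proof of Lemma 3

Discard the members with $r_q\le d^{-20}$, whose total mass is $\epsilon_d$. Let $\hat z_q$ be the public estimate of $z_q$ obtained from (2). Let $z_q'$ be the corresponding estimate from a further view $Y'$ at scale $s/L$, which is used only in this proof. Except with probability $e^{-\Omega(\Lambda^2)}$, for all $q$,
$$|\hat z_q-z_q|\le\Lambda sr_q,\qquad|z_q'-z_q|\le hr_q .\tag{9}$$

Define the public objects
$$V=\{q:|\hat z_q|\le2\Lambda sr_q\},\qquad\Sigma=\sum_{q\in V}\omega_q(\Pi^\perp\phi_q)\otimes(\Pi^\perp\phi_q).$$
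By (9), $\mathbb E\operatorname{tr}\Sigma\le\bar\mu$. Obtain $\mathcal E'$ by adding to $\mathcal E$ the eigenspaces of $\Sigma$ with eigenvalue above $\lambda$. This gives the dimension bound. In the row-wise case $\Sigma$ is block diagonal, so $\mathcal E'$ is row-wise.

Write the component of $\phi_q$ orthogonal to $\mathcal E'$ as $r_q'e_q$, where $e_q$ has unit norm. Omit the members with $r'_q=0$. With $c_q=\omega_qr_q'^2/\lambda$, the choice of $\mathcal E'$ gives
$$\sum_{q\in V}c_q\,e_q\otimes e_q\preceq I .$$
Let $\chi_q=\mathbf 1\{|z_q'|\le2hr_q\}$. On the event (9), the condition $|z_q|\le hr_q'$ implies both $q\in V$ and $\chi_q=1$.

Under $\mathbb Q$, given the transcript, $Y'$ is an isotropic Gaussian with standard deviation at least $s/C$. Condition also on its projection onto $\mathcal E'$. Then $\chi_q$ depends only on $\langle e_q,Y'\rangle$, and its mean is at most $Chr_q/(sr_q')$. By (F2) and $r'_q\le r_q$,
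$$\mathbb E_{\mathbb Q}\Big[\exp\Big(\sum_{q\in V}c_q\chi_q\Big)\,\Big|\,\mathcal T\Big]\le\exp\Big(\frac{Ch\operatorname{tr}\Sigma}{s\lambda}\Big).$$
The transcript extended by $Y'$ costs at most $K+BL^2/s^2$. Apply (F1) to the difference of the two exponents to obtain
$$\mathbb E\sum_{q\in V}\omega_qr_q'^2\chi_q\le\frac{Ch}s\bar\mu+\lambda\Big(K+\frac{BL^2}{s^2}\Big).$$
The left side is at least $\mu(h,\mathcal E')-\epsilon_d$. ∎

## Appendix D: Proof of Theorem 2

Let $M=\lceil dR^2\kappa^{2/3}L^{11}\rceil$. With probability at least $0.99$, every network in $\mathcal H(\theta^0)$ satisfies
$$\|U\|\le S+3,\qquad\|v\|\le S+3,\qquad\|U\|_F\le F .$$
Enlarge the class to all such $(U,v)$, keeping the constraints on $W$. By symmetrization, it suffices to show, uniformly over samples, that
$$\mathbb E_{G,\eta}\sup_f\frac1M\sum_i\eta_i\ell(f(x_i),y_i)=o(1).$$
Let $(A,U,v)$ be a measurable maximizer, and put $h_i=\sigma(Ax_i)$.

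### 1) Sampling the second layer

Draw $n'=\lceil F^2\rceil$ indices independently, with probabilities
$$\pi_j=\frac{v_j^2}{2\|v\|^2}+\frac{\|U_j\|^2}{2\|U\|_F^2}.$$
Divide each sampled row $U_j$ and weight $v_j$ by $\sqrt{n'\pi_j}$ to obtain $(\tilde U,\tilde v)$. If $U=0$ or $v=0$, take both to be zero.

Then $\|\tilde U\|_F^2\le2F^2$ and $\|\tilde v\|\le C$. The matrix $\tilde U^\top\tilde U$ is a sum of $n'$ independent terms, each of Frobenius norm at most $2F^2/n'$, with mean $U^\top U$. Therefore
$$\mathbb E\|\tilde U\|^2\le(S+3)^2+2F^2/\sqrt{n'}\le CF .$$

Publish $(\tilde U,\tilde v)$ with entries rounded toward zero to multiples of $\delta$. This costs at most $C\Lambda n'd\le C\Lambda B$. The rounding changes the error estimates below by $\epsilon_d$.

### 2) Predicting the gates

Apply Lemma 4 with the least $t$ for which $\tau:=s_t\le F^{-2/3}L^{-3}$. Then $\tau\ge F^{-2/3}L^{-4}\ge1/d$. Also $(C_1\Lambda)^t\le L^2$, so $b_t\le2F^2\tau L^2$.

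Apply Lemma 2(a) once more at scale $\tau$, and then read at that scale relative to $\mathcal E^t$. Let $\hat z_{ji}$ be the public estimate of $\zeta_{ji}$, and let $\hat s_{ji}=\mathbf 1\{\hat z_{ji}>0\}$. Put
$$r=\operatorname{dist}(\phi_{ji},\mathcal E^t),\qquad e=|z_{ji}-\zeta_{ji}|+\Lambda\tau\operatorname{dist}(\phi_{ji}-\hat\phi_{ji},E^t)+d^{-50}.$$
By (2), $|z-\hat z|\le\Lambda\tau r+e$, outside a Gaussian tail event that contributes $\epsilon_d$ in mean square.

The quantity $\sigma(z)-\hat sz$ vanishes unless the gate is wrong. In that case it equals $|z|$, and $|z|\le|z-\hat z|$. Comparing $\Lambda\tau r$ with $e$ gives
$$(\sigma(z)-\hat sz)^2\le4\Lambda^2\tau^2r^2\,\mathbf 1\{|z|\le2\Lambda\tau r\}+4e^2 .$$
By Lemmas 2 and 4,
$$\frac1M\,\mathbb E\sum_{j,i}(\sigma(z_{ji})-\hat s_{ji}z_{ji})^2\le C\Lambda^2L^5F^2\tau^3+\epsilon_d=o(1).\tag{10}$$

### 3) Reduction to two layers

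As the last item, publish the vectors $\hat h_i$ of Lemma 2(b) at scale $\tau$. Under $\mathbb Q$ they are generated from $G$, so $\eta$ remains independent of the transcript. The total cost is
$$K\le Ck_t\le CdR^2\kappa^{2/3}L^{10}=o(M).$$

Put $c_i=\tilde U^\top(\tilde v\circ\hat s_{\cdot i})$. We make three replacements.

- Replace $v^\top[\sigma(Uh_i)-\sigma(U\hat h_i)]$ by $\tilde v^\top[\sigma(\tilde Uh_i)-\sigma(\tilde U\hat h_i)]$. Given $(G,\eta)$, the sampling is independent of $\hat h_i$ and unbiased. The mean squared error is at most $(C/n')\,\mathbb E\|U(h_i-\hat h_i)\|^2\le C\Lambda^2\tau^2$.
- Replace $\tilde v^\top\sigma(\tilde Uh_i)$ by $\langle c_i,h_i\rangle$. By (10), the mean squared error, averaged over $i$, is $o(1)$.
- Replace $\langle c_i,h_i\rangle$ by $\langle c_i,\hat h_i\rangle$. By Lemma 2(b), the mean squared error is at most $C\Lambda^2\tau^2F=o(1)$.

Up to an average error of $o(1)$, the network output at sample $i$ is therefore
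$$v^\top\sigma(U\hat h_i)+m_i,\qquad m_i=\langle c_i,\hat h_i\rangle-\tilde v^\top\sigma(\tilde U\hat h_i).$$
Both $\hat h_i$ and $m_i$ are public.

### 4) Change of measure

Define
$$Z(\eta,\mathcal T)=\sup_{\|U'\|_F\le F,\ \|v'\|\le S+3}\ \frac1M\sum_i\eta_i\,\ell\big(v'^\top\sigma(U'\hat h_i)+m_i,\,y_i\big).$$
Since $\ell$ is Lipschitz, it remains to prove $\mathbb EZ\le o(1)$.

For fixed $\mathcal T$, let $\bar Z(\mathcal T)$ be the mean of $Z$ over uniform signs. The contraction inequality, the homogeneity of $\sigma$, and the bound $\sum_j|v_j'|\|U_j'\|\le CF$ give
$$\bar Z\le\frac{CF}M\Big(\sum_i\|\hat h_i\|^2\Big)^{1/2}.$$
Since $\|h_i\|\le\|G\|+S\sqrt d$, Lemma 2(b) gives $\mathbb E\|\hat h_i\|^2\le Cd$. Hence $\mathbb E\bar Z\le CF\sqrt{d/M}$.

Changing one sign changes $Z$ by at most $2/M$. Under $\mathbb Q$ the signs are independent of $\mathcal T$, so $\mathbb E_{\mathbb Q}e^{\lambda(Z-\bar Z)}\le e^{\lambda^2/(2M)}$ for every $\lambda>0$. Applying (F1) and optimizing over $\lambda$,
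$$\mathbb EZ\le CF\sqrt{d/M}+\sqrt{2K/M}=o(1).$$
The left side of (1) is thus at most $0.01+o(1)$. ∎
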